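# Step-Size Threshold and Tradeoff of Utility-Optimal CSMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive CSMA comes within $O(1/V)$ of the optimal utility when its step size vanishes while the parameter $V$ stays fixed. We study how large the step may be as $V\to\infty$. We treat the collision-free algorithm with exponential holding times, identity weight function and step $e^{-(\theta+o(1))V}$, on a fixed connected network. If $\theta$ exceeds a barrier computed from the optimal prices alone, the long-run throughputs are asymptotically optimal from every initial state. If $\theta$ is below a second barrier, the prices are almost never near their optimum. The two barriers coincide on bipartite networks. For logarithmic utility, we compute the throughput below the threshold on stars with sufficiently wide truncation levels. It follows that the worst-case critical exponent for $L\ge3$ links is exactly $L(L-2)/(L-1)$. With any fixed step, letting $V$ grow starves the middle link of the 3-link line.

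## I. Model and Algorithm

### A. Network model and optimization problem

Consider $L\ge2$ saturated links with a connected interference graph. Let $\mathcal N\subset\{0,1\}^L$ be the set of schedules (independent sets), and let $N=|\mathcal N|$. The utility $U$ is twice continuously differentiable with $U''<0$, and $U'$ maps $(0,\infty)$ onto itself. This covers the $\alpha$-fair utilities with $\alpha>0$. Let $\bar\gamma$ solve
$$\max\ \sum_l U(\gamma_l)\quad\text{s.t. }\gamma\in\operatorname{conv}\mathcal N.$$
All coordinates of $\bar\gamma$ are positive. The *optimal prices* $w_l=U'(\bar\gamma_l)$ satisfy
$$w\cdot m\le w\cdot\bar\gamma=:w^*\qquad\text{for all }m\in\mathcal N.\tag{1}$$
Call $m$ *optimal* if equality holds. Any convex combination of schedules that equals $\bar\gamma$ uses only optimal schedules.

Liu, Yi, Proutière, Chiang and Poor [1], building on [2], analyze an adaptive CSMA algorithm for this problem. For fixed $V$ and diminishing steps, they obtain convergence with utility gap at most $(\log N)/V$. Their method, extended in [3], does not require the network to equilibrate between updates. They also mention constant steps and use one in their experiment, but do not quantify how small it must be.

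Jiang, Shah, Shin and Walrand [4] give a sufficient condition for a related algorithm with $U'(0)<\infty$: updates are spaced $\exp(\Theta(VLU'(0)))$ apart. Steady-state results for general stochastic approximation, such as [5], send the step to zero with the noise model fixed. The closest negative result we know is that of Ghaderi, Borst and Whiting [6], who find oscillation and instability when aggressive activation rates are driven by real queues. Slow transitions at fixed rates are studied in [7].

Here we bound the admissible step from both sides. The bounds match on every bipartite network and, for logarithmic utility, in the worst case over $L$-link networks. Our barriers are variants of Hajek's critical depth [8] in which only certain traps count. They can be zero even when the network mixes exponentially slowly. The oscillation in Section III follows the mechanism known as self-induced stochastic resonance [9], [10].

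### B. Adaptive CSMA algorithm

We use Algorithm 1 of [1] with exponential holding times of fixed mean $\mu$ and with the identity weight function, the choice made in the experiment of [1]. We write it in terms of the *prices* $x_l=q_l/V$, where $q_l$ is the virtual queue. Let $f=(U')^{-1}$, applied coordinatewise, so that $f(w)=\bar\gamma$.

**Algorithm 1.**

1. During slot $[t,t+1)$, an idle link $l$ with no active neighbor activates at rate $\mu^{-1}e^{Vx_l[t]}$. An active link stops at rate $\mu^{-1}$. Let $S_l[t]$ be the time for which $l$ is active in the slot.
2. At the end of the slot, set
$$x_l[t+1]=\Big[x_l[t]+\frac{b[t]}{V}\big(f(x_l[t])-S_l[t]\big)\Big]_{x^{\min}}^{x^{\max}}.\tag{2}$$

The brackets denote projection onto $[x^{\min},x^{\max}]$. These truncation levels are fixed and satisfy $0<x^{\min}<w_l<x^{\max}$ for every $l$. The initial schedule and the initial prices in this range are arbitrary and may depend on $V$. The throughput vector is $\gamma[T]=T^{-1}\sum_{t<T}S[t]$.

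Throughout, $\|\cdot\|$ is the Euclidean norm and $o(1)$ refers to $V\to\infty$. The letter $K$ denotes constants that depend only on the network, $U$, $\mu$ and the truncation levels. Its value may change from line to line.

## II. Threshold Proof

Two things prevent a direct use of averaging. The activity process need not mix before the prices move. Also, away from $w$ it can meet traps much deeper than those at $w$. We therefore estimate occupation times without mixing, and then compare the time needed to reach $w$ with the time needed to leave it.

Join two schedules by an edge if they differ in one link. At prices $x$, a schedule $m$ has *weight* $x\cdot m$, and the *value* of an edge is the weight of its larger endpoint. The *depth* of a nonempty proper subset $C\subset\mathcal N$ is
$$D_x(C)=\max_{m\in C}x\cdot m-\max\{\text{value of an edge leaving }C\}.$$
Call $C$ *deficient* if $\bar\gamma\notin\operatorname{conv}C$. Every singleton is deficient. Let $d(m)$ be the largest $D_w(C)$ over deficient sets $C$ having $m$ as a $w$-heaviest element, and put
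$$d^+=\max_{m\in\mathcal N}d(m),\qquad d^-=\min_{m\text{ optimal}}d(m).$$
The singleton of a maximal schedule has depth zero, so $0\le d^-\le d^+$.

For fixed $V$ and $\eta>0$, let $p_\eta$ be any limit point, as $T\to\infty$, of
$$\frac1T\sum_{t<T}\mathbb P\big(\|x[t]-w\|>\eta\big).$$

**Theorem 1.** *Let the step be a constant $b=b(V)\le1$ with $V^{-1}\log(1/b)\to\theta\in[0,\infty)$.*

*(i) For every $\varepsilon>0$, every sufficiently small $\eta>0$ and all sufficiently large $V$,*
$$\Big|\frac1V\log\log\frac{e}{p_\eta}-\max(\theta-d^+,0)\Big|\le\varepsilon.$$

*(ii) If $\theta>d^+$, then $\lim_{V\to\infty}\limsup_{T\to\infty}\mathbb E\|\gamma[T]-\bar\gamma\|=0$.*

*(iii) If $\theta<d^-$, then $\lim_{\eta\to0}\liminf_{V\to\infty}p_\eta=1$.*

*Proof.* Put $h=b/V$. The prices move by at most $Kh$ per slot, and $h\to0$. Step 1 collects the basic estimates. Steps 2 and 3 bound $p_\eta$ from above, and Steps 4 and 5 bound it from below.

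**Step 1.** The following lemma allows arbitrary feedback from the schedule to the prices.

**Lemma 1 (Occupation bounds).** *Let $\sigma$ be the activity process on $[0,n]$, $n\ge1$, started at $m$. Suppose it is driven by predictable prices that stay within $r$ of a fixed vector $x$ in every coordinate. Let $\rho(m')$ be the expected fraction of $[0,n]$ spent at $m'$. With $\kappa=Ke^{3NVr}$, the following hold.*

*(a) $\rho(m')\le\kappa\,e^{Vx\cdot(m'-m)}$.*

*(b) If some path from $m'$ to $m''$ has all its edge values at least $x\cdot m'-a$, where $a\in\mathbb R$, then*
$$\rho(m')\le\kappa\big(e^{Vx\cdot(m'-m'')}+e^{aV}/n\big).$$

*(c) If $m$ is an $x$-heaviest element of $C$, then $\sigma$ leaves $C$ with probability at most $\kappa\,n\,e^{-VD_x(C)}$.*

To prove the lemma, continue $\sigma$ after time $n$ with prices $x$, and define
$$\nu(m')=\mathbb E\int_0^\infty n^{-1}e^{-t/n}\mathbf 1_{\{\sigma(t)=m'\}}\,dt\ \ge\ \rho(m')/e.$$
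We use a standard reduction from Markov decision theory [11]. Let $Q(m',m'')$ be the same expectation with the jump intensity from $m'$ to $m''$ inserted, divided by $\nu(m')>0$. Dynkin's formula gives
$$\sum_{m''}\big(\nu(m')Q(m',m'')-\nu(m'')Q(m'',m')\big)=\frac{\mathbf 1_{\{m'=m\}}-\nu(m')}{n}.\tag{3}$$
Thus $\nu$ is the stationary law of the chain with rates $Q$ and additional jumps to $m$ at rate $1/n$.

By the Markov chain tree formula [12, Ch. 6], the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of their $N-1$ rates. Each rate is within a factor $e^{Vr}$ of its value for prices frozen at $x$. Hence $\nu\le e^{2NVr}\nu_0$, where $\nu_0$ is the measure $\nu$ for frozen prices.

Put $\phi(m')=\nu_0(m')e^{-Vx\cdot m'}$. For frozen prices, (3) reads
$$\sum_{m''\sim m'}\mu^{-1}e^{Vx\cdot(m'\cup m'')}\big(\phi(m')-\phi(m'')\big)=\frac{\mathbf 1_{\{m'=m\}}-\nu_0(m')}{n}.\tag{4}$$
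The right side is negative for $m'\ne m$, so $\phi$ attains its maximum at $m$. Since $\phi(m)\le e^{-Vx\cdot m}$, this gives (a).

Next sum (4) over a superlevel set of $\phi$. The interior terms cancel, and the boundary terms are positive with sum at most $1/n$. So across an edge of value $y$, the function $\phi$ changes by at most $\mu e^{-Vy}/n$. Summing along a simple path and using $\phi(m'')\le e^{-Vx\cdot m''}$ gives (b).

Finally, by (a), the expected number of jumps along an edge of value $y$ is at most $Kne^{(2N+1)Vr}e^{V(y-x\cdot m)}$. Summing over the edges leaving $C$ gives (c) and proves Lemma 1.

We apply the lemma from stopping times, conditionally on the past. If the bound on the prices holds only until another stopping time, we freeze them at that time.

We need two more facts. The first is that transitions can be *forced*. At the start of a slot, fix a simple path from the current schedule to a maximal schedule $m$. With probability at least $e^{-KV}$, the process follows this path and then stays at $m$ until the slot ends. Indeed, the path has fewer than $N$ edges, every transition rate lies in $[\mu^{-1},\mu^{-1}e^{Vx^{\max}}]$, and $m$ is left at rate at most $L/\mu$.

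The second is a drift inequality for $\Phi(x)=\frac12\|x-w\|^2$. Consider $n$ slots that start at prices $x$ and have mean service vector $\bar S$, and put $s=nh$. Projection does not increase $\Phi$, and $f$ is Lipschitz on the price range. So the change of $\Phi$ is at most $s\,[(x-w)\cdot(f(x)-\bar S)+Ks]$. Let $c>0$ be the minimum of $|f'|$ on that range. Using $f(w)=\bar\gamma$ and (1), we obtain
$$\Delta\Phi\le s\big[-c\|x-w\|^2+x\cdot(\bar\gamma-\bar S)+Ks\big].\tag{5}$$

**Step 2.** Suppose $\theta>d^+$. We show that leaving a neighborhood of $w$ takes doubly exponential time. Fix $d^+<a'<a<\theta$, and take $\eta$ with $2\sqrt L\,\eta<a'-d^+$. Use blocks of $n=\lceil e^{aV}\rceil$ slots, so that
$$s_V:=nh=e^{-(\theta-a+o(1))V}.$$
Within a block the prices move by $o(1/V)$, so $\kappa$ is bounded.

Consider a block that starts with $\|x-w\|\le\eta$. Fix $\delta>0$ and a schedule $m'$ with $x\cdot m'\le x\cdot\bar\gamma-\delta$. Let $C$ consist of the schedules reachable from $m'$ through edges of $x$-value at least $x\cdot m'-a'$. If $C\ne\mathcal N$, then
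$$D_w(C)\ge D_x(C)-2\sqrt L\,\eta>a'-2\sqrt L\,\eta>d^+.$$
So in all cases $\bar\gamma\in\operatorname{conv}C$, and some $m''\in C$ has $x\cdot m''\ge x\cdot\bar\gamma$. Lemma 1(b) gives $\rho(m')\le K(e^{-\delta V}+e^{(a'-a)V})$. Therefore $\mathbb E[x\cdot(\bar\gamma-\bar S)]\le\delta+o(1)$, uniformly in the initial state of the block.

Take $\delta=c\eta^2/64$. For large $V$, (5) gives
$$\mathbb E\,\Delta\Phi\le-c\eta^2s_V/32\qquad\text{when }\eta/4\le\|x-w\|\le\eta.$$
Also $|\Delta\Phi|\le Ks_V$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E e^{\lambda\Delta\Phi}\le1$ in this region, where $\lambda=c_1/s_V$ and $c_1=c_1(\eta)>0$ is small. A block that starts within $\eta/4$ of $w$ ends with $\Phi\le\eta^2/8$.

Start within $\eta/2$ of $w$, and stop at the first block boundary where $\|x-w\|>3\eta/4$. After $j$ blocks the stopped process satisfies $\mathbb E e^{\lambda\Phi}\le(j+1)e^{\lambda\eta^2/8}$. Until it stops, the prices remain within $\eta$ of $w$. By Markov's inequality, for some $c_2=c_2(\eta)>0$ and every integer $R$,
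$$\mathbb P\big(\|x-w\|\text{ exceeds }\eta\text{ within }R\text{ slots}\big)\le(R+1)e^{-c_2/s_V}.\tag{6}$$

**Step 3.** We show that returning takes only exponential time, whatever traps exist at other prices. Fix a small constant $s>0$. A *round* starting at prices $x$ consists of one slot followed by $\lceil s/h\rceil$ more. In the first slot we force the process to an $x$-heaviest schedule $m$. This schedule is maximal, and $x\cdot m\ge x\cdot\bar\gamma$.

Apply Lemma 1(a) to the remaining slots with $r=Ks$. For a large enough constant $K'$, schedules of weight below $x\cdot m-K's$ occupy an expected fraction $o(1)$ of them. Hence, with probability at least $\frac12e^{-KV}$, the round has $x\cdot(\bar\gamma-\bar S)\le Ks$. If $s$ is small in terms of $\eta$ and $\|x-w\|>\eta/2$, then by (5) such a round decreases $\Phi$ by at least $cs\eta^2/8$.

The number of consecutive such rounds needed is therefore bounded independently of $V$. So for some $K_\eta$, from any state, the prices come within $\eta/2$ of $w$ in at most $K_\eta/h$ slots with probability at least $e^{-K_\eta V}$. Put
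$$R=\lceil K_\eta/h\rceil\,\lceil e^{K_\eta V}/s_V\rceil=e^{O(V)}.$$
For $t\ge R$, the probability of no such visit during $[t-R,t]$ is at most $e^{-1/s_V}$. Applying (6) from the first visit yields
$$\mathbb P(\|x[t]-w\|>\eta)\le e^{-1/s_V}+(R+1)e^{-c_2/s_V}\le\exp\big(-e^{(\theta-a-o(1))V}\big).$$
Choosing $a<d^++\varepsilon$ gives the lower bound on $\log\log(e/p_\eta)$ in (i). That bound is trivial when $\theta\le d^+$.

For (ii), sum (2) over $t<T$ and divide by $hT$. Each projection term has norm at most $Kh$. For small $\eta$ and large $V$, it vanishes when $\|x[t]-w\|\le\eta$. Hence
$$\limsup_{T\to\infty}\mathbb E\|\gamma[T]-\bar\gamma\|\le K(\eta+p_\eta).$$
Let $V\to\infty$ and then $\eta\to0$.

**Step 4.** Now let $\theta$ be arbitrary. Each deficient set $C$ is strictly separated from $\bar\gamma=f(w)$ by a hyperplane. So there are unit vectors $\zeta_C$ and constants $c_0,\eta_1>0$ with the following property for large $V$. If $\|x[t]-w\|\le\eta_1$ and the schedule stays in $C$ during slot $t$, then no projection occurs and
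$$\zeta_C\cdot(x[t+1]-x[t])\ge c_0h.\tag{7}$$

Take a deficient $C$ with $D_w(C)=d^+$ and a $w$-heaviest element $m\in C$. This schedule is maximal, since otherwise the depth would be negative. Start within $\eta$ of $w$ and force the process to $m$ in one slot. Suppose it then stays in $C$ for $M=\lceil3\eta/(c_0h)\rceil$ slots. During this time the prices are within $K\eta$ of $w$. For small $\eta$, (7) applies, and they end at distance more than $\eta$ from $w$.

To bound the probability of this event, cut the $M$ slots into blocks of $n=\lfloor e^{(d^+-\varepsilon/2)V}\rfloor$ slots, separated by single slots. The last block may be shorter, and $n=0$ is allowed. By Lemma 1(c) with $x=w$ and $r=K\eta$, a block started at $m$ stays in $C$ with probability at least $1/2$, for small $\eta$ and large $V$. In each separating slot, force the process back to $m$ along a path of schedules already visited. The event thus has probability at least
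$$P=\exp\Big(-KV\big(2+\tfrac{M}{n+1}\big)\Big)\ge\exp\big(-e^{(\max(\theta-d^+,0)+\varepsilon/2+o(1))V}\big).$$
Averaging over the starting time gives $p_\eta\ge P(1-p_\eta)$, so $p_\eta\ge P/2$. This completes (i).

**Step 5.** Suppose $\theta<d^-$. Fix a small $s>0$, and consider a window of $n=\lceil s/h\rceil$ slots that starts within $\eta\le s$ of $w$. The prices stay within $Ks\le\eta_1$ of $w$.

Until it first visits an optimal schedule $m$, the process lies in the set of non-optimal schedules, which is deficient. The schedule $m$ is a heaviest element of a deficient set of depth at least $d^-$. By Lemma 1(c), the process leaves that set before the window ends with probability at most $e^{(\theta-d^-+Ks+o(1))V}$. This is $o(1)$ for small $s$.

Apply (7) to each of these two periods. The expected number of slots of the window with $\|x[t]-w\|\le\eta$ is at most $(K\eta/s+o(1))n$. Cover all such slots by disjoint windows, each starting at the first one not yet covered. This gives $1-p_\eta\le K\eta/s+o(1)$, which proves (iii). $\square$

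When $d^-\le\theta\le d^+$, part (i) rules out doubly exponential concentration but does not decide whether $p_\eta\to0$. On lines, trees, grids and all other bipartite networks, this interval is a single point. The proof uses the lattice structure of independent sets, as in the metastability analysis of [13].

**Proposition 1.** *Suppose the interference graph is bipartite with sides $I$ and $J$. Let $\Gamma$ be the least $a$ such that some path of schedules from $I$ to $J$ has all its $w$-values at least $w^*-a$. Then $d^-=d^+=\Gamma$.*

*Proof.* Define $m\vee p=((m\cup p)\cap I)\cup(m\cap p\cap J)$, and define $m\wedge p$ by exchanging $I$ and $J$. Both are schedules, and their sum is $m+p$. By (1),
$$w\cdot(m\vee p)\ge w\cdot m+w\cdot p-w^*.$$
The map $p\mapsto m\vee p$ preserves inclusion and sends adjacent schedules to equal or adjacent ones. So it sends a path with values at least $w^*-a$ to a path with values at least $w\cdot m-a$.

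Choose an optimal $m_0$ with $d(m_0)=d^-$. Let $C_0$ be the set reachable from $m_0$ through edges of value at least $w^*-d^-$. Either $C_0=\mathcal N$ or its depth exceeds $d^-$, so $\bar\gamma\in\operatorname{conv}C_0$. Its optimal schedules therefore cover all links.

If $m,p\in C_0$ are optimal, then $m\vee p$ is optimal, and the image of a path from $m$ to $p$ shows that $m\vee p\in C_0$. The join of all optimal schedules of $C_0$ contains $I$ and hence equals $I$. Thus $I\in C_0$, and likewise $J\in C_0$. So $\Gamma\le d^-$.

Conversely, let $C$ have heaviest element $m$ and depth greater than $\Gamma$. No edge of value at least $w\cdot m-\Gamma$ leaves $C$. For any schedule $p$ we have $p\vee J=p$ and $p\vee I=I$, so $p$ is joined to $I$ through values at least $w\cdot p-\Gamma$. Taking $p=m$ gives $I\in C$. Taking $p$ optimal then gives $p\in C$. So $C$ is not deficient, and $d^+\le\Gamma$. $\square$

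**Example.** The threshold can be far below the exponent of the mixing time. Take the links to be $\mathbb Z_{31}$, and let two links interfere unless their difference is $\pm1,\pm2,\pm5$ or $\pm10$. The maximal schedules form two families, $\{i-1,i,i+1\}$ and $\{i-5,i,i+5\}$. By symmetry, $\bar\gamma_l=3/31$ and $w_l=\omega:=U'(3/31)$.

Each family has barycenter $\bar\gamma$ and is connected through edges of value $3\omega$. A set of positive depth contains a maximal schedule and hence a whole family. So $d^+=0$, and every $\theta>0$ gives asymptotically optimal throughputs. Yet each family, together with its two-link subsets, has depth $\omega$. At prices $w$, Lemma 1(c) shows that passing from one family to the other takes time at least of order $e^{\omega V}$.

## III. Fast adaptation vs. long-term efficiency

Theorem 1(iii) concerns prices, and fluctuating prices might still give the right average throughputs. We now compute those throughputs on a family of networks that turns out to be the worst case.

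Let $U=\log$, and consider the star in which link $0$ interferes with $k\ge2$ leaves. Then $\bar\gamma_0=1/(k+1)$, $w_0=w^*=k+1$, and each leaf has optimal price $1+1/k$. Every path between the two sides uses an edge from a single leaf to the empty schedule. Proposition 1 gives
$$d^-=d^+=k-1/k.$$

For $k-1<\theta<k-1/k$, put $\xi=\theta/(k-1)\in(1,1+1/k)$ and $H(y)=y+\log(y-1)$. For $u>\xi$ define
$$\tau_0(u)=H(u)-H(\xi),\qquad \tau_1(u)=\frac{u^2-\xi^2}{2},\qquad v(u)=\sqrt{(u+\theta)^2+2\tau_0(u)}.$$
We show below that the equation
$$\tau_1(u)=H(v(u))-H(u+\theta)\tag{8}$$
has a unique solution $u^*>\xi$. Set
$$v^*(\theta)=v(u^*),\qquad g(\theta)=\frac{\tau_1(u^*)}{\tau_0(u^*)+\tau_1(u^*)}.$$
The next theorem covers both constant and diminishing steps.

**Theorem 2.** *On the star with $U=\log$, let $x^{\min}<1$ and $x^{\max}>k+1$. Let $b[t]=b_0(t+1)^{-\alpha}$, with $\alpha\in[0,1)$ fixed and $b_0=b_0(V)\le1$. Suppose the horizon $T=T(V)$ satisfies*
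$$Tb[T]/V\to\infty,\qquad V^{-1}\log(1/b[T])\to\theta.$$

*(i) If $0\le\theta<k-1$, then $\mathbb E\gamma_0[T]\to0$.*

*(ii) If $k-1<\theta<k-1/k$ and $x^{\max}>v^*(\theta)$, then $\mathbb E\gamma_0[T]\to g(\theta)$.*

*The function $g$ is real analytic, and $g\to0$ as $\theta\downarrow k-1$. As $\theta\uparrow k-1/k$, we have $g\to1/(k+1)$ and $v^*\to k+1$.*

*Proof.* We first analyze (8). We then take a stationary fluid limit and identify its paths.

**Step 1.** Divide the two sides of (8) by $\tau_0(u)$. They become
$$F(u)=\frac{\int_\xi^u(y-1)\,dH(y)}{\int_\xi^u dH(y)},\qquad G(u)=\int_0^1\frac{dt}{\sqrt{(u+\theta)^2+2t\tau_0(u)}-1}.$$
Here $F'>0$ and $G'<0$. As $u\downarrow\xi$,
$$F\to\xi-1<1/k,\qquad G\to1/(k\xi-1)>1/k.$$
As $u\to\infty$, $G\to0$. So $F-G$ has exactly one zero $u^*$, and this zero is simple. By the implicit function theorem, $u^*$ and $g=F(u^*)/(1+F(u^*))$ are analytic in $\theta$.

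At $u^*$ we have $\xi-1\le F=G\le1/(u^*+\theta-1)$. Hence $k\xi\le u^*+\theta\le\xi/(\xi-1)$. As $\theta\uparrow k-1/k$, both bounds tend to $k+1$. So $u^*-\xi\to0$, $v^*\to k+1$ and $F\to1/k$.

At $u^*$ we also have $F\le u^*-1\le(\xi-1)e^{\tau_0}$. Since $u^*+\theta\ge2$, $G$ tends to zero as $\tau_0\to\infty$, uniformly in $\theta$. Together these force $F=G\to0$ as $\xi\downarrow1$.

**Step 2.** Choose $t_0$ uniformly from $\{0,\dots,T-1\}$, independently of the algorithm, and put $h=b[t_0]/V$. For $s\in\mathbb R$, observe the linearly interpolated prices at time $t_0+s/h$. Also record $h$ times the signed time spent in each schedule between $t_0$ and $t_0+s/h$. Extend these paths as constants before time zero.

In probability, $ht_0\to\infty$ and $h=e^{-(\theta+o(1))V}$. On bounded $s$-intervals, $b[t]/V=(1+o(1))h$. The paths are thus asymptotically equi-Lipschitz, and their laws are tight for locally uniform convergence. Consider any subsequential limit.

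For fixed $s>0$, the map $t_0\mapsto t_0+\lfloor sV/b[t_0]\rfloor$ is injective and moves points by $o(T)$. It changes the law of $t_0$ by $o(1)$ in total variation. Hence the limiting prices and service rates are stationary. For the same reason, if $z(s)\in[0,1]$ is the limiting service rate of link $0$, then along the subsequence
$$\mathbb E\gamma_0[T]\to\mathbb E\int_0^1z(s)\,ds.\tag{9}$$

Lemma 1 passes to the limit as follows. Fix a rational time interval and a small open cube of prices with rational center and radius $r$. Apply the lemma with $n=e^{(\theta+o(1))V}$, until the prices leave the cube. A strictly negative exponent in the lemma remains negative for small $r$. The event that the prices stay in the cube while specified occupation times exceed a rational $\delta>0$ is open. By the portmanteau theorem, it has limiting probability zero if its probability before the limit vanishes. Countably many such events cover each use below.

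Apply Lemma 1(b) to a non-maximal $m'$, with $m''=m'\cup\{l\}$ and $a=-x_l$. It shows that only $\{0\}$ and the set $\Lambda$ of all leaves receive time in the limit. Thus the price $X$ of any leaf and the price $Y$ of link $0$ satisfy
$$X'=1/X-(1-z),\qquad Y'=1/Y-z,\tag{10}$$
with reflection at $x^{\max}$. The lower truncation is inactive because $x^{\min}<1$.

Two solutions of the leaf equation approach each other exponentially fast. Since the paths are bounded and defined on all of $\mathbb R$, all leaves have the same price. Also $X,Y\ge1$, since a price below $1$ would decrease without bound backward in time.

Put $\hat X=(Y-X)/(k-1)$, and let $\xi=\theta/(k-1)$ in both parts of the theorem. Almost surely, up to null sets of times, the following rules hold.

- **(R1)** On an open interval where $X>\xi$, $z$ is $\{0,1\}$-valued and nonincreasing.
- **(R2)** On an open interval where $\hat X>\xi$, $z$ is $\{0,1\}$-valued and nondecreasing.
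- **(R3)** $z=1$ where $X<\min(\xi,\hat X)$.
- **(R4)** If $\theta>0$, then $z=0$ where $\hat X<\min(\xi,X)$.

For (R1), the family of nonempty sets of leaves has depth $(k-1)X>\theta$. By Lemma 1(c), a visit to $\Lambda$ is locally never followed by service to link $0$. For (R2), argue in the same way with $\{\emptyset,\{0\}\}$, which has depth $Y-X>\theta$.

For (R3), we have $kX<Y$, and Lemma 1(b) applies to the path from $\Lambda$ to $\{0\}$ with $a=(k-1)X<\theta$. For (R4), we have $Y<kX$, and it applies to the reverse path with $a=\max(Y-X,0)<\theta$.

**Step 3.** Let $\theta<k-1$. Then $X\ge1>\xi$ at all times. By (R1) and stationarity, $z\equiv0$ or $z\equiv1$. In the second case, (10) gives $Y\equiv1$ and $X\equiv x^{\max}$.

Near these prices, $\Lambda$ is visited in each slot with probability bounded away from zero. Indeed, link $0$ stops at rate $1/\mu$. With probability $1-o(1)$, a leaf then wins the channel and all other leaves activate in time $o(1)$. So $\Lambda$ is visited within $o(1/h)$ slots, with probability tending to one. Lemma 1(c) then keeps link $0$ idle, which excludes $z\equiv1$. Part (i) follows from (9).

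**Step 4.** Let $1<\xi<1+1/k$. We claim that $\min(X,\hat X)\ge\xi$ at all times. Wherever this minimum is below $\xi$, its derivative is almost everywhere bounded below by a positive constant. There are three cases.

- If $X<\hat X$, then $z=1$ and $X'=1/X$.
- If $\hat X<X$, then $z=0$ and $X'\le0$. Either $Y'=1/Y$, or $Y=x^{\max}$. In the latter case $Y'=0$ and $X>x^{\max}-\theta>1+1/k$, so $X'\le-1/(k+1)$.
- If $X=\hat X$, then $Y=kX$. Almost everywhere on this set, $\hat X'=X'$ and $(k+1)X'=(X+Y)'\ge\frac{k+1}{k\xi}-1>0$.

A minimum below $\xi$ would therefore decrease without bound backward in time. This proves the claim.

The corner $X=\hat X=\xi$ is never visited. It minimizes $X+Y$ over the quadrant $X,\hat X\ge\xi$, whereas $(X+Y)'=1/X+1/Y-1$ is positive near it.

Consequently (R1) or (R2) applies near every time, so $z$ is $\{0,1\}$-valued with isolated switches. A switch to $1$ requires $X=\xi$, and a switch to $0$ requires $\hat X=\xi$. While $z=0$, $X$ decreases at a rate bounded away from zero. The same holds for $\hat X$ while $z=1$. Since the path stays in the quadrant, it switches exactly when it reaches these boundaries.

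At a switch to $z=0$ we have $(X,Y)=(u,u+\theta)$ for some $u>\xi$. By (10), the leaves then hold the channel for time $\tau_0(u)$, and $Y$ rises to $\min(v(u),x^{\max})$. Link $0$ next holds it for time $\tau_1(u')$, where the next value $u'$ solves
$$\tau_1(u')+H(u'+\theta)=H\big(\min(v(u),x^{\max})\big).$$
The map $u\mapsto u'$ is continuous and nondecreasing. Because $x^{\max}>v^*$, the truncation is inactive for $u\le u^*$, and for larger $u$ it can only lower $u'$. By Step 1, the map fixes $u^*$, has $u'>u$ below $u^*$, and has $u'<u$ above it.

Its iterates therefore converge to $u^*$, and the time average of $z$ tends to $g(\theta)$ almost surely. By stationarity and bounded convergence, the limit in (9) is $g(\theta)$. The subsequence was arbitrary, so (ii) follows. $\square$

The two theorems together determine the worst case.

**Corollary 1.** *Let $U=\log$, $L\ge3$, $x^{\min}<1$ and $x^{\max}>L$. Use a constant step $b=e^{-(\theta+o(1))V}$, and put*
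$$\theta_L=\frac{L(L-2)}{L-1}.$$
*If $\theta>\theta_L$, the conclusion of Theorem 1(ii) holds on every connected network with $L$ links. On the $L$-link star, it fails for values of $\theta<\theta_L$ arbitrarily close to $\theta_L$.*

*Proof.* Here $w^*=L$. Applying (1) to singletons gives $\bar\gamma_l\ge1/L$. Every link has a neighbor, so $\bar\gamma_l\le1-1/L$. Hence $L/(L-1)\le w_l\le L$, and every edge has value at least $L/(L-1)$. Thus $d^+\le L-L/(L-1)=\theta_L$, and Theorem 1(ii) applies.

For $k=L-1$ we have $k-1/k=\theta_L$. The function $g$ is analytic and nonconstant, so it equals $1/L$ only at isolated points. Also $v^*(\theta)<x^{\max}$ for $\theta$ close to $\theta_L$. At all other such $\theta$, Theorem 2(ii) gives $\mathbb E\gamma_0[T]\to g(\theta)\ne\bar\gamma_0$, however fast $T(V)$ grows. $\square$

The bound in [1] guarantees a utility gap $\delta$ by taking $V=(\log N)/\delta$. With this choice, Theorem 1 shows that the prices can concentrate at $w$ as $\delta\to0$ only if their response time $V/b$ is at least $N^{(d^--o(1))/\delta}$. This cost arises even without collisions.

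Finally, consider the 3-link linear network simulated in [1], which is the case $k=2$, with logarithmic utility. As $V\to\infty$ with a constant step $e^{-(\theta+o(1))V}$, the mean long-run throughput of the middle link has the following limits.

| Step exponent | Throughput of the middle link |
|---|---|
| $0\le\theta<1$ | $0$ |
| $1<\theta<3/2$, with $x^{\max}>v^*(\theta)$ | $g(\theta)$ |
| $\theta>3/2$ | $1/3$ (optimal) |

Any fixed step, such as the value $b=0.001$ used in [1], has $\theta=0$. Letting $V$ grow then starves the middle link, even though $(\log N)/V$ tends to zero.

Theorem 2 also covers the diminishing steps $b[t]=(t+1)^{-\alpha}$, $1/2<\alpha<1$, which satisfy the step-size conditions of [1]. At time $T=e^{\tau V}$ it applies with $\theta=\alpha\tau$. The middle link has vanishing average throughput for $0<\tau<1/\alpha$. Its throughput is still bounded away from $1/3$ for values of $\tau$ arbitrarily close to $3/(2\alpha)$.
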